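# Detecting Causal Relations with an Error Bound That Is Uniform over the Unmeasured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria for concluding that one measured variable causes another take exact d-separation relations as input. When these relations are estimated, faithfulness gives no bound on the probability of a false conclusion. I prove such a bound for linear Gaussian models without assuming faithfulness. The assumption is instead that two numbers per measured variable, its gain and its error variance, are slightly random. Subject to a regularity bound, everything else may be chosen adversarially, including any number of latent variables, arbitrarily weak edges, feedback and selection. One procedure controls the probability of reporting any false cause at every sample size, and eventually reports every cause that an independence oracle could establish. The proof bounds each partial correlation above and below by powers of the strength of the best connecting subgraph. Without selection the exponents are optimal.

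## 1 Introduction

Spirtes (1991) proved that certain patterns over measured variables guarantee a directed path from X to Z, whatever latent variables are acting (his Theorem 3). Other patterns exclude such a path (his Theorem 2). Later work enlarged the set of usable patterns and admitted selection and feedback (Spirtes, Meek and Richardson 1995; Zhang 2008; Roumpelaki et al. 2016; Mooij and Claassen 2020). All of these criteria suppose that the separation relations of the true graph are known.

A sample can show only that a partial correlation is small. Exact violations of faithfulness have measure zero (Spirtes, Glymour and Scheines 1993; Boeken, Forré and Mooij 2024), but near violations rule out uniformly consistent causal inference (Robins et al. 2003; see also Zhao 2026).

The closest positive results assume that near violations do not occur. Strong faithfulness requires every d-connected pair to have a partial correlation above a fixed threshold. It gives uniform consistency with latent variables (Zhang and Spirtes 2003; Colombo et al. 2012), but it forbids weak edges and often fails for random parameters (Uhler et al. 2013). Spirtes and Zhang (2014) allow weak edges by postulating that certain partial correlations are at least a fixed multiple of an edge coefficient, but they exclude latent common causes. Zhang and Spirtes (2003) remark that a similar inequality could be postulated for the parameters of an ancestral graph.

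In Theorem 1 I will derive an inequality of this kind from a small random perturbation, with constants that do not depend on the number of unmeasured variables. In Theorem 2 I will use it to strengthen Spirtes's Theorem 3, and every later sound d-separation criterion for a directed path, to a finite-sample guarantee for linear models. Theorem 3 is the corresponding form of his Theorem 2. Section 3 gives counterexamples to several stronger statements, and Section 4 contains the proofs.

Perturbing an adversarial instance is the idea of smoothed analysis (Spielman and Teng 2004). Uhler et al. (2013) bound the probability that a covariance polynomial is small when all edge coefficients are random. Bucur, Claassen and Heskes (2017) replace faithfulness by a prior on weak and strong edges, and Chaudhuri and Richardson (2003) relate the strength of a dependence to the structure of a d-connecting path.

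## 2 Results

Let G be a directed graph, possibly cyclic. Its vertices are a set **O** of n ≥ 2 measured variables and a finite set **U** of unmeasured variables. A possibly empty subset **T** of **U** consists of **selection variables**. The sampled population is the one obtained by conditioning on a fixed value of **T**.

A **walk** may repeat vertices and edges. An intermediate occurrence of a vertex is a **collider** if both adjoining edges have arrowheads at it. A walk is **open** given a set if its colliders are in the set and its other vertex occurrences are not. The existence of an open walk is equivalent to d-connection (see Koster 2002). A **triple** (X,Z|**S**) consists of two measured variables and a set of other measured variables. It is **connected** in G if some walk between X and Z is open given **S** ∪ **T**, and **separated** otherwise.

Each variable obeys an equation $X=\sum_Y a_{XY}Y+e_X$, where Y ranges over its parents. The errors are independent Gaussians with positive variances. I assume that $I-(a_{XY})_{X,Y\in\mathbf U}$ is invertible, which is automatic if G is acyclic. Fix any such system, faithful or not, and perturb it as follows.

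**Perturbation Condition:** For each measured X, all coefficients in the equation for X are multiplied by one **gain** $g_X>0$, and the variance of $e_X$ is multiplied by $h_X>0$. For some K ≥ 1 and some fixed ordering of these 2n random multipliers, the logarithm of each has conditional density at most K given the earlier ones.

For example, independent multipliers uniform on [0.99, 1.01] satisfy the condition with K = 51. The multipliers are drawn once, before sampling, and are not observed. The equations of the unmeasured variables are not perturbed. The perturbed system has a unique solution almost surely, since its determinant is a polynomial in the gains with nonzero constant term.

Scale the measured variables of the perturbed model to have variance one in the sampled population. Eliminating the unmeasured variables gives

$$\mathbf O=B^\circ\mathbf O+\xi+e,\qquad \mathbf T=D\mathbf O+\xi',$$

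where ξ and ξ′ are linear in the errors of **U**. Write ξ = Jξ′ + ξ″ with ξ″ independent of ξ′, and put

$$B=B^\circ-JD,\quad \Omega=\operatorname{Cov}(\xi''),\quad \Lambda=D^{\mathsf T}\operatorname{Cov}(\xi')^{-1}D,\quad v_X=\operatorname{Var}(e_X).$$

Without selection, B = B°, Ω = Cov(ξ) and Λ = 0.

**Regularity Condition:** For M ≥ 1, the perturbed model is **M-regular** if $|B_{XY}|$, $\Lambda_{XX}$, $\operatorname{Var}(\xi_X)$, $v_X$ and $1/v_X$ are at most M for all measured X and Y.

This puts no lower bound on any coefficient or correlation. In an acyclic model without selection it follows, with $M=n^2\kappa^{-n}$, from the single requirement that every $v_X\ge\kappa$. Indeed, $(I-B)^{-1}$ then has determinant one and rows of length at most $\kappa^{-1/2}$. Hadamard's inequality bounds the entries of I − B by $\kappa^{-(n-1)/2}$, and ξ + e = (I − B)**O**.

The **reduced graph** has vertex set **O** and three kinds of edges, as in Koster (2002) and Richardson and Spirtes (2002). For distinct X and Y it contains Y → X, X ↔ Y and X — Y when the respective **coefficients** $B_{XY}$, $\Omega_{XY}$ and $\Lambda_{XY}$ are nonzero. It contains a loop X — X when $\Lambda_{XX}\ne0$.

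The **strength** of an edge is the absolute value of its coefficient, truncated at 1. The strength of a set of edges is the product of their strengths. A set of edges **connects** (X,Z|**S**) if it contains a walk between X and Z that is open given **S**. Let W(X,Z|**S**) be the greatest strength of a connecting set, or 0 if there is none. Let ρ(X,Z|**S**) be the partial correlation in the sampled population.

**Theorem 1:** Assume the Perturbation Condition and let 0 < δ < 1. Let k = 8n; if there are no selection variables, k = 2 may be used instead. Put

$$r=\frac1{100nM},\qquad C=r^{-3n},\qquad c=\delta^4(450K)^{-4n}r^{6nk}.$$

Outside an event of probability at most δ, if the model is M-regular then every triple satisfies

$$c\,W^k\le|\rho|\le C\,W.\tag{1}$$

Every model is M-regular for some M. Letting δ tend to zero therefore shows that the 2n multipliers make the distribution almost surely faithful to the reduced graph. It may remain unfaithful to G, because paths through unmeasured variables can still cancel.

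Now take N > n independent observations. A sample partial correlation $\hat\rho$ given **S** is distributed as an ordinary sample correlation from N − |**S**| observations with population correlation ρ (Fisher 1924). There are at most $3^n$ triples. Standard chi-square tail bounds therefore give an absolute constant $C_0$ such that, for any multipliers, with probability at least 1 − δ every triple satisfies

$$|\hat\rho-\rho|\le\eta:=C_0\sqrt{\frac{n+\log(1/\delta)}{N-n}}.\tag{2}$$

Let $\mathcal K$ be one of four classes of graphs with measured set **O**, according to whether cycles are allowed and whether selection is allowed. The number of unmeasured vertices is unrestricted. Suppose G belongs to $\mathcal K$. Take k = 2 if $\mathcal K$ excludes selection, and k = 8n otherwise. The following procedure takes δ, K and M as inputs.

### Detection Procedure

A.) For τ = 1, 1/2, 1/4, …, put $\varepsilon(\tau)=c(\tau^2/M)^{2nk}$ and form two lists of triples:

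$$\mathrm{Dep}(\tau)=\{|\hat\rho|-\eta\ge C\tau\},\qquad \mathrm{Ind}(\tau)=\{|\hat\rho|+\eta<\varepsilon(\tau)\}.$$

Other triples are left undecided. Stop when Ind(τ) is empty.

B.) Say that a graph in $\mathcal K$ **fits** τ if it connects every triple in Dep(τ) and separates every triple in Ind(τ).

C.) Report "X causes Z" if, for some τ, every graph that fits τ has a directed path from X to Z.

**Theorem 2:** (i) Assume the Perturbation Condition. For every initial system with graph in $\mathcal K$ and every N > n, the probability that the model is M-regular and some reported pair has no directed path in G is at most 2δ.

(ii) Fix the multipliers. Suppose there is a directed path from X to Z in every graph of $\mathcal K$ whose separated triples are exactly those with ρ = 0. Then almost surely "X causes Z" is reported for all large N. More precisely, let τ be the largest of 1, 1/2, 1/4, … such that every nonzero |ρ| is at least 2Cτ. The report is made with probability at least 1 − δ as soon as 2η < ε(τ).

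Any sound graphical rule can replace step C without affecting (i). By (ii), the protection loses no causal conclusion in the limit. In particular, suppose $\mathcal K$ is the acyclic class without selection, the distribution is faithful, and the pattern meets the hypothesis of Spirtes's Theorem 3 or Corollary 1. Every graph with the same separations has that pattern, so the path he infers is eventually reported.

Data cannot exclude an arbitrarily weak path, so the counterpart of his Theorem 2 is a bound on strength.

**Theorem 3:** Assume the Perturbation Condition, and let $\mathcal K$ exclude selection. Outside an event of probability at most 2δ, if the model is M-regular then the following holds for all X, Z and τ. Suppose no graph that fits τ has a directed path from X to Z. Let ε be the largest value of $|\hat\rho|+\eta$ on Ind(τ). Then every directed path from X to Z in the reduced graph has strength at most $\tau^{-n}\sqrt{\varepsilon/c}$. If G is acyclic, the standardized total effect of X on Z is at most $(2M)^n\tau^{-n}\sqrt{\varepsilon/c}$ in absolute value.

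The error probabilities in Theorems 2(i) and 3 are taken over both the multipliers and the sample, which is why there is no conflict with Robins et al. (2003). The constants are too conservative for routine use, and I make no claim of computational efficiency.

## 3 Can the Assumptions Be Weakened or the Bounds Improved?

Unless otherwise stated, errors in these examples initially have variance one, and multipliers are independent and uniform on [1,2].

**The exponents without selection are optimal.** A single weak edge shows this for the upper bound in (1). For the lower bound, let U₁ and U₂ be latent and exogenous, and let

$$X=g_X(U_1-U_2)+e_X,\quad Y=g_Y(U_1+tX)+e_Y,\quad Z=g_Z(U_2+tX)+e_Z.$$

These models are M-regular for one M and all t in (0,1]. The walk Y ← X ↔ Z has strength of order t. For all multipliers it cancels against Y ↔ X → Z, leaving Cov(Y,Z) = $g_Yg_Zt^2\operatorname{Var}(X)$. So k = 2 cannot be reduced.

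With exact correlations, a small fixed τ and small t, (Y,Z|∅) is in Ind(τ) and (X,Y|∅) is in Dep(τ). These two entries exclude a directed path from X to Z. The total effect has order t while ε has order t², so the square root in Theorem 3 is also necessary. I do not know the best exponent under selection.

**Both kinds of multiplier are needed for Theorem 1.** If Y = X + $e_Y$ and Z = Y − X + $e_Z$, then X and Z are uncorrelated for all error variances. If instead X and a latent U are exogenous with equal variances, then $g_Y(X+U)+e_Y$ and $g_Z(X-U)+e_Z$ are uncorrelated for all gains.

Nor can the gains be replaced by independent bounded mean-one perturbations of every edge. In the first of these two models, replace each edge by m parallel paths through latent mediators, each carrying 1/m of the effect. As m grows the perturbations average out. Thus ρ(X,Z|∅) tends to zero in probability while W does not.

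**Theorem 2 needs a lower bound on the error variances.** Let Y₁ and Y₂ be measured and exogenous. Let g, g′, s and the variances of Y₁, Y₂, $e_X$, $e_Z$ be independent and uniform on [1,2]. Put $U=Y_1+Y_2+\sqrt s\,e$, with e standard Gaussian, and compare

$$X=g(Y_1+Y_2+\sqrt s\,e),\ \ Z=g'X+e_Z\qquad\text{with}\qquad X=gU+te_X,\ \ Z=gg'U+e_Z.$$

The first model has graph Y₁ → X ← Y₂, X → Z, and satisfies the hypothesis of Spirtes's Theorem 3. Any procedure that eventually reports such causes reports "X causes Z" with probability near one at some N.

In the second model U is latent and the report is false. For fixed s and t > 0, this model satisfies the Perturbation Condition with K = 2. As t tends to zero, the law of its sample, averaged over s and the multipliers, converges in total variation to the averaged law for the first model. Hence for some s and t the procedure errs with probability near one.

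**Theorem 3 fails under selection or nonlinearity.** Let $Z=g_Z(X+U)+e_Z$, and condition on $T=2X+U+e_T$. Then $B_{ZX}=0$ for all multipliers, and X and Z are independent although X affects Z.

For a nonlinear example, let U be a latent fair coin with values 0 and 1. Let $Y=g_Y(1-U)X+e_Y$ and $Z=g_ZUY+e_Z$. Then X and Z are always independent, and the partial correlations give the pattern X → Y ← Z. Yet Y has average effect $g_Z/2$ on Z.

## 4 Appendix

**Lemma 1:** Suppose an edge set F connects (X,Z|**S**).

(a) F contains an open walk from X to Z of length at most 2n − 3 that uses no edge more than twice.

(b) If F has no undirected edges, it contains a path from X to Z with no non-collider in **S**, together with a directed path (a **branch**) from each collider to **S**. Each branch meets **S** only at its end, and may have length zero. The path and branches use no edge twice, have at most n − 1 edges in all, and connect the triple.

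**Proof.** (a) On a shortest open walk, X and Z occur only at the ends. No vertex is entered twice with the same mark (arrowhead or no arrowhead), since the intervening part could be cut out. Both bounds follow.

(b) Consider walks in F from X to Z with no non-collider in **S**, equipped with a directed walk from each collider occurrence to **S**. An open walk is an example. Choose one with the fewest edge occurrences in total. Its branches are paths that meet **S** only at their ends.

Suppose the walk visits Y more than once, and delete the part between the first and last visits. If Y is in **S**, it remains a collider. If Y is now a collider and its first visit was one, keep that branch. If Y is now a collider and its first visit was not, the old walk left that visit along a directed edge. It continued forward to a collider no later than the last visit. That stretch, followed by that collider's branch, is a branch for Y. In every case the count falls, so the walk is a path.

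If the branch of Y meets the path at Y′ ≠ Y, replace the stretch between Y and Y′ by the initial part of the branch. The remainder serves as a branch for Y′ if one is needed. If the branches of Y and Y′ meet at a vertex off the path, replace the stretch between Y and Y′ by their initial parts, and keep one remainder as a branch. Both operations lower the count.

So the path and branches form a tree. Going down and back up each branch gives an open walk. ∎

Give each measured Y two **ports**, Y⁺ and Y⁻. An edge attaches to Y⁺ if it has an arrowhead at Y, and to Y⁻ otherwise. For vectors of indeterminates p and q, define the symmetric matrix

$$\Psi(p,q)=\begin{pmatrix}-\operatorname{diag}(q)-\Omega&\operatorname{diag}(p)-B\\ \operatorname{diag}(p)-B^{\mathsf T}&\Lambda\end{pmatrix},$$

indexed first by the + ports and then by the − ports. Up to sign, the coefficient of an edge is the entry between its ports.

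For a triple (X,Z|**S**), let $\Psi_{\mathbf S}$ be Ψ with the ports Y⁻, Y ∈ **S**, removed. Let P(p,q) be the minor of $\Psi_{\mathbf S}$ that omits row X⁻ and column Z⁻. For a polynomial f, write ‖f‖₁ for the sum of the absolute values of its coefficients.

**Lemma 2:** In an M-regular model, $(10nM^4)^{-n}|P(1,v)|\le|\rho|\le CW$.

**Proof.** Put Φ = Ω + diag(v). The vectors

$$(I-B)\mathbf O-J\mathbf T=\xi''+e,\qquad \mathbf T-D\mathbf O=\xi'$$

are independent nondegenerate Gaussians. Their joint density shows that the precision matrix of **O** given **T** is

$$Q=(I-B)^{\mathsf T}\Phi^{-1}(I-B)+\Lambda.$$

This is the Schur complement of −Φ in Ψ(1,v). Let $d_X$ and $d_Z$ be the principal minors of Q omitting **S** ∪ {X} and **S** ∪ {Z}. Cramer's rule gives

$$|\rho|=\frac{|P(1,v)|}{\det\Phi\,\sqrt{d_Xd_Z}}.$$

Regularity gives $M^{-n}\le\det\Phi\le(2M)^n$ and $Q_{YY}\le5nM^3$. The inverse of a principal submatrix of Q is a conditional covariance matrix, with diagonal at most one. By Hadamard's inequality, $1\le d_X,d_Z\le(5nM^3)^n$. This proves the lower bound, and also $|\rho|\le M^n|P(1,v)|$.

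Now treat the entries of the symmetric matrix $\Psi_{\mathbf S}$ as indeterminates. Write it as Θ⁻¹ − E, where Θ⁻¹ holds the entries at (Y⁺,Y⁺), (Y⁺,Y⁻) and (Y⁻,Y⁺), and E holds the edge entries. For Y outside **S**, the (Y⁺,Y⁺) entry of Θ is zero. For Y in **S**, only Y⁺ is present. So for small E, the (X⁻,Z⁻) entry of

$$\Psi_{\mathbf S}^{-1}=\Theta+\Theta E\Theta+\Theta E\Theta E\Theta+\cdots$$

is a sum over open walks. Hence the minor vanishes identically when E is supported on a set that does not connect the triple. Every monomial that survives in its expansion therefore contains a connecting set of edges.

At (1,v), each entry has modulus at most 2M, and an edge entry has modulus at most M times its strength. Thus $|P(1,v)|\le(2n)!\,(2M)^{2n}W$, and $|\rho|\le M^n(4nM)^{2n}W\le CW$. ∎

**Lemma 3:** Assume the Perturbation Condition, and let $\Gamma=(450K)^{4n}\delta^{-4}$. Outside an event of probability at most δ, if the model is M-regular then every triple satisfies $|P(1,v)|\ge\Gamma^{-1}M^{-n}\|P\|_1$.

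**Proof.** Let θ > 0 be a random variable whose logarithm has density at most K. For a complex ζ ≠ 0, put u = log θ − log|ζ|. Then

$$\frac{\theta+|\zeta|}{|\theta-\zeta|}\le\coth\frac{|u|}2\le1+\frac2{|u|}.$$

Also $\mathbb E|u|^{-1/2}\le K\int_{-1/(2K)}^{1/(2K)}|t|^{-1/2}dt=2\sqrt{2K}$. The square root of the displayed ratio therefore has mean at most $1+4\sqrt K\le5\sqrt K$. For ζ = 0 the ratio is 1.

Each term of a polynomial $f(\theta)=a\prod(\theta-\zeta)$ has modulus at most $|a|\prod(\theta+|\zeta|)$. If f is nonzero of degree at most two, Cauchy–Schwarz gives

$$\mathbb E\,|\text{term}/f(\theta)|^{1/4}\le5\sqrt K.\tag{3}$$

Let $P_0$ and $v^0$ be the polynomial and the error variances of the initial system, without perturbation or scaling. Put

$$f(g,h)=\Big(\prod_Yg_Y^2\Big)P_0(1/g,\;hv^0/g^2),$$

with the arguments formed coordinatewise. Multiplying row and column Y⁺ by $g_Y$ shows that f is a polynomial of degree at most two in each $g_Y$ and at most one in each $h_Y$. It has nonrandom coefficients and at most $6^n$ terms. Distinct terms of $P_0$ give distinct terms of f.

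Let $\sigma_Y$ be the standard deviation of Y in the perturbed sampled population before scaling. Multiplying row and column Y⁺ by $g_Y/\sigma_Y$, and row and column Y⁻ by $\sigma_Y$, turns the initial matrix at $(1/g,hv^0/g^2)$ into Ψ(1,v). So the terms of P at (1,v) are those of f at (g,h), times one common nonzero factor. If f is the zero polynomial there is nothing to prove.

Otherwise list the multipliers as $\theta_1,\dots,\theta_{2n}$ in the order of the Perturbation Condition, and fix a nonzero term $a\theta^\alpha$. Let $f_{2n}=f$, and let $f_{j-1}$ be the coefficient of $\theta_j^{\alpha_j}$ in $f_j$. These polynomials are almost surely nonzero at θ, and

$$\frac{a\theta^\alpha}{f}=\prod_{j=1}^{2n}\frac{f_{j-1}\theta_j^{\alpha_j}}{f_j}.$$

The jth factor depends only on $\theta_1,\dots,\theta_j$. Applying (3) conditionally, from the last factor to the first, gives $\mathbb E|a\theta^\alpha/f|^{1/4}\le(25K)^n$. By subadditivity of the fourth root,

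$$\mathbb E\Big(\sum|\text{terms}|\big/|f|\Big)^{1/4}\le(150K)^n.$$

By Markov's inequality and a union bound over at most $3^n$ triples, all these ratios are at most Γ with probability at least 1 − δ. Finally, P has degree at most one in each $q_Y$. In an M-regular model each of its terms at (1,v) therefore has modulus at least $M^{-n}$ times that of its coefficient. ∎

It remains to bound ‖P‖₁ from below. As Section 3 shows, different walks can cancel within a single coefficient. I will use derivatives to control this cancellation.

For f holomorphic near the closed unit polydisc, let m(f) be the geometric mean of |f| over the unit torus. It is multiplicative. By Jensen's inequality, it does not increase when some variables are set to zero, and it equals |f(0)| if f has no zeros on the polydisc. For a polynomial of degree $d_j$ in the jth variable, $\|f\|_1\le2^{\sum d_j}m(f)$ (Mahler 1962).

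Fix an M-regular model and a triple. Add two terminal ports $X^*$ and $Z^*$, counted as + ports, and two edges $X\to X^*$ and $Z\to Z^*$ of strength one. Let A be $-r\Psi_{\mathbf S}(0,0)$, extended symmetrically by the entry r for each new edge and zeros elsewhere. Let Θ be the block diagonal matrix with these blocks:

- $\begin{pmatrix}0&z_Y\\z_Y&y_Y\end{pmatrix}$ on (Y⁺,Y⁻), for Y outside **S**;
- $y_Y$ on Y⁺, for Y in **S**;
- zero on the terminal ports.

Here the y's and z's are complex variables. Define

$$R=A(I-\Theta A)^{-1}=A+A\Theta A+\cdots.$$

The matrix R is symmetric. There are at most 3n ports, so ‖A‖ ≤ 0.03 in operator norm. When all variables have modulus at most 2, ‖Θ‖ ≤ 4 and hence ‖R‖ ≤ 1/16.

For ports i and j, put $\mu(i,j)=m(R_{ij})\le1$. If an edge of strength w joins i and j, then $\mu(i,j)\ge|A_{ij}|\ge rw$.

**Lemma 4:** Let i and j be any ports, possibly equal. For Y outside **S**,

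(a) $\mu(i,j)\ge r\,\mu(i,Y^-)\,\mu(Y^-,j)$;

(b) $\mu(i,j)\ge r\,\mu(i,Y^-)^2\,\mu(Y^+,j)$;

(c) $\mu(i,j)\ge r\,\mu(i,Y^+)\,\mu(Y^-,Y^-)\,\mu(Y^+,j)$.

For Y in **S**,

(d) $\mu(i,j)\ge r\,\mu(i,Y^+)\,\mu(Y^+,j)$.

Suppose Λ = 0. If a directed path from Y to Y′ has ℓ ≥ 1 edges, strength w, and no vertex in **S** except possibly the last, then

(e) $\mu(Y^-,Y'^+)\ge r^{2\ell-1}w$. The last port may be terminal.

**Proof.** Let one or both of the variables belonging to Y be free, and fix all other variables in the closed unit disc. Write m′ for the geometric mean over the free variables. Let A′ be R with the free variables set to zero, and let Θ′ be the part of the block of Y that contains them. With the subscript Y denoting the ports of Y,

$$R_{ij}=A'_{ij}+A'_{iY}(I-\Theta'A'_{YY})^{-1}\Theta'A'_{Yj}=f/d.$$

Here $d=\det(I-\Theta'A'_{YY})$, and f is a polynomial of total degree at most two in at most two variables.

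On the polydisc of radius 2 we have $\|\Theta'A'_{YY}\|\le1/4$, so |d| ≥ 1/2. Consequently m′(d) = 1, and on that polydisc

$$|R_{ij}|\le8\|f\|_1\le128\,m'(f)=128\,m'(R_{ij}).$$

By Cauchy's estimates, on the unit polydisc each first derivative of $R_{ij}$ in a free variable, and half of each pure second derivative, has modulus at most $128\,m'(R_{ij})$.

Differentiating the definition of R gives dR = R(dΘ)R. For Y outside **S**, let both $y=y_Y$ and $z=z_Y$ be free, and write $\beta_i=R_{iY^-}$ and $\omega_i=R_{iY^+}$. Then

$$\partial_yR_{ij}=\beta_i\beta_j,\qquad \partial_zR_{ij}=\beta_i\omega_j+\omega_i\beta_j.$$

It follows that

$$\beta_i^2\omega_j=\beta_i\,\partial_zR_{ij}-\omega_i\,\partial_yR_{ij},$$

$$\omega_iR_{Y^-Y^-}\omega_j=\tfrac12\partial_z^2R_{ij}-R_{Y^+Y^-}\,\partial_zR_{ij}-R_{Y^+Y^+}\,\partial_yR_{ij}.$$

So each of $\beta_i\beta_j$, $\beta_i^2\omega_j$ and $\omega_iR_{Y^-Y^-}\omega_j$ has modulus at most $144\,m'(R_{ij})\le r^{-1}m'(R_{ij})$. Take logarithms and integrate over the whole torus. This proves (a), (b) and (c). For Y in **S**, the identity $\partial_yR_{ij}=\omega_i\omega_j$ gives (d) in the same way.

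For (e), set all the y's to zero, and let ν ≤ μ be the geometric mean over the z's. Since Λ = 0, A has no nonzero entry between two − ports, and Θ now has none between two + ports. The series for R shows that R vanishes between any two − ports.

Thus, if i is a − port and V is outside **S**, then $\partial R_{ij}/\partial z_V=R_{iV^+}R_{V^-j}$. The derivative bound with only $z_V$ free gives $\nu(i,j)\ge r\,\nu(i,V^+)\nu(V^-,j)$. Apply this at each intermediate vertex of the path, and use $\nu(i,j)\ge|A_{ij}|$ for each edge. ∎

**Lemma 5:** In an M-regular model, $2^n\|P\|_1\ge r^{16n^2}W^{8n}$. If Λ = 0, then $2^n\|P\|_1\ge r^{6n}W^2$.

**Proof.** I first show that $\mu(X^*,Z^*)\le2^n\|P\|_1$. Restrict Θ and A to the s = 2n − |**S**| nonterminal ports. On the unit torus, |det Θ| = 1, and $\Theta^{-1}-A=r\Psi_{\mathbf S}(p,q)$ for values p and q all of modulus 1/r. Therefore

$$|R_{X^*Z^*}|=r^2\big|(\Theta^{-1}-A)^{-1}_{X^-Z^-}\big|=\frac{r^{s+1}|P(p,q)|}{|\det(I-\Theta A)|}.$$

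The polynomial P has total degree at most s − 1, and the denominator is at least $0.94^{2n}\ge2^{-n}$. So $|R_{X^*Z^*}|\le2^n\|P\|_1$ throughout the torus, which proves the claim.

Assume W > 0, and take a connecting set of strength W. Extend the walk of Lemma 1(a) by the two terminal edges. It then has fewer than 2n edges.

Put λ = rμ. Suppose a subwalk runs from port i to port j, and at an intermediate vertex it enters by port i′ and leaves by port j′. By symmetry of μ, one of Lemma 4(a), (b) and (d) applies. Since μ ≤ 1, it gives

$$\lambda(i,j)\ge\big(\lambda(i,i')\lambda(j',j)\big)^2.$$

An edge e of strength $w_e$ has $\lambda\ge r^2w_e$. By repeated halving, a subwalk with at most $2^d$ edges has $\lambda\ge\prod_e(r^2w_e)^{2^d}$, where the product is over edge occurrences. For the whole walk we can take $2^d\le4n$, and no edge occurs more than twice. Hence $\mu(X^*,Z^*)\ge(r^{4n}W^2)^{4n}$, which is the first bound.

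If Λ = 0, use the path and branches of Lemma 1(b), again with the terminal edges added. Cut the path at its colliders. Each piece has arrowheads at both ends and takes one of two forms.

- It consists of two directed paths from a common source. Apply (e) to both and then (a).
- It consists of a bidirected edge with a directed path, possibly of length zero, leaving each end. Start with the bidirected edge, and attach each nontrivial path using (e) and (b).

In either case a piece with ℓ edges and strength w has $\mu\ge r^{4\ell-1}w^2$ between its end ports.

Now join the pieces in order. By (d), a collider in **S** costs a factor r. Let Y be a collider outside **S** whose branch has ℓ edges and strength w. Applying (d) at the end of the branch, together with (e), gives $\mu(Y^-,Y^-)\ge r^{4\ell-1}w^2$. By (c), joining at Y costs a factor $r^{4\ell}w^2$.

There are fewer colliders than pieces, at most n + 1 edges in all, and no repeated edge. Hence $\mu(X^*,Z^*)\ge r^{4n+4}W^2\ge r^{6n}W^2$. ∎

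**Proof of Theorem 1.** The upper bound is in Lemma 2. Outside the exceptional event of Lemma 3, Lemmas 2 and 3 give, for an M-regular model,

$$|\rho|\ge\Gamma^{-1}(20nM^5)^{-n}\,2^n\|P\|_1\ge\Gamma^{-1}r^{5n}\,2^n\|P\|_1.$$

Apply Lemma 5. The resulting exponent of r is 5n + 16n² for k = 8n, and 11n for k = 2. In both cases it is at most 6nk. ∎

Call an edge Y → V of the reduced graph **spurious** if G has no directed path from Y to V. For such an edge $B^\circ_{VY}=0$, because $(I-a_{\mathbf{UU}})^{-1}$ is a polynomial in $a_{\mathbf{UU}}$ by the Cayley–Hamilton theorem. So spurious edges occur only under selection.

**Lemma 6:** Let H be a subgraph of the reduced graph. Form H′ by adding a loop Y — Y at each endpoint of an undirected edge of H and at the source of each spurious edge of H.

(a) If the model is M-regular and every edge of H has strength at least τ, then every edge of H′ belongs to the reduced graph and has strength at least τ²/M.

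(b) Some graph $G_H$ in $\mathcal K$ connects exactly the triples that H′ connects. Its directed paths between measured variables are the directed paths of H that have no spurious edge.

**Proof.** (a) For an undirected edge, positive semidefiniteness gives $\tau^2\le\Lambda_{YV}^2\le M\Lambda_{YY}$. For a spurious edge Y → V, Cauchy–Schwarz gives

$$\tau^2\le(JD)_{VY}^2\le\operatorname{Var}\big((J\xi')_V\big)\Lambda_{YY}\le M\Lambda_{YY}.$$

(b) Keep the directed edges of H that are not spurious. Replace the other edges as follows, using new latent vertices L and new selection vertices T for each edge:

- Y ↔ V becomes Y ← L → V;
- Y — V becomes Y → T ← V, and a loop becomes Y → T;
- a spurious Y → V becomes Y → T ← L → V.

The new vertices are sources or sinks, which proves the assertion about directed paths. The result is acyclic if G is, and has no selection vertices if G has none. So it belongs to $\mathcal K$.

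Each edge of H′ can be replaced by a walk in $G_H$ with the same end marks whose interior is unmeasured and open. Conversely, cut an open walk of $G_H$ at its measured vertices. Each piece has the endpoints and end marks of an edge of H′, unless it returns to its starting vertex with arrowheads at both ends.

A piece of the latter kind can be deleted. At an end of the walk this is immediate. At an intermediate vertex in **S**, the adjoining edges both have arrowheads there. At an intermediate vertex outside **S**, neither does. So the walk remains open. ∎

**Proof of Theorem 2.** (i) Outside an event of probability at most 2δ, an M-regular model satisfies (1) and (2). Assume both. Fix any τ, and let H consist of the edges of strength at least τ.

A triple in Dep(τ) has |ρ| ≥ Cτ, so W ≥ τ. Every edge of a strongest connecting set then lies in H, and $G_H$ connects the triple.

Conversely, suppose $G_H$ connects a triple. By Lemmas 6 and 1(a), the triple has a connecting set of fewer than 2n edges, each of strength at least τ²/M. By (1), |ρ| ≥ ε(τ), so the triple is not in Ind(τ).

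Thus $G_H$ fits τ. A pair reported on the basis of τ therefore has a directed path in $G_H$. Each edge of that path corresponds to a directed path in G, so the report is true.

(ii) Take τ as in the statement. Suppose every estimate is within η′ of its true value, where η + η′ < ε(τ). Every triple with ρ = 0 is then in Ind(τ). Since ε(τ) ≤ Cτ, every other triple is in Dep(τ).

Some triple has ρ = 0, for otherwise a single latent parent of all measured variables would contradict the hypothesis. So step A reaches τ. Every graph that fits τ has exactly the separations described in the hypothesis, and the report is made.

Taking η′ = η and using (2) proves the finite-sample assertion. The limiting assertion follows because η tends to zero and the estimates converge almost surely. ∎

**Proof of Theorem 3.** Assume (1) and (2) as before. Let π be a directed path from X to Z in the reduced graph, with strength w. Let H consist of π and all edges of strength at least τ. There is no selection, so H′ = H and no edge is spurious.

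The graph $G_H$ connects every triple in Dep(τ) and has a directed path from X to Z. By hypothesis it does not fit τ, so it connects some triple in Ind(τ). By Lemma 1(b), that triple has a connecting set in H with fewer than n edges. The strength of this set is at least $\tau^nw$. Therefore

$$c\,(\tau^nw)^2\le|\rho|\le\varepsilon,$$

which is the bound on w.

If G is acyclic, the total effect is the sum of the products of coefficients along at most $2^n$ directed paths of the reduced graph. Each product has modulus at most $M^n$ times the strength of its path. ∎

## References

Boeken, P., Forré, P. and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Bucur, I. G., Claassen, T. and Heskes, T. (2017). Robust causal estimation in the large-sample limit without strict faithfulness. arXiv:1704.01864.

Chaudhuri, S. and Richardson, T. (2003). Using the structure of d-connecting paths as a qualitative measure of the strength of dependence. *UAI*.

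Colombo, D., Maathuis, M., Kalisch, M. and Richardson, T. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics* 40.

Fisher, R. A. (1924). The distribution of the partial correlation coefficient. *Metron* 3.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8.

Mahler, K. (1962). On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society* 37.

Mooij, J. M. and Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Robins, J., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.

Roumpelaki, A., Borboudakis, G., Triantafillou, S. and Tsamardinos, I. (2016). Marginal causal consistency in constraint-based causal learning. *UAI Workshop on Causation: Foundation to Application*.

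Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.

Spirtes, P. (1991). Detecting causal relations in the presence of unmeasured variables. *UAI*.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Spirtes, P., Meek, C. and Richardson, T. (1995). Causal inference in the presence of latent variables and selection bias. *UAI*.

Spirtes, P. and Zhang, J. (2014). A uniformly consistent estimator of causal effects under the k-Triangle-Faithfulness assumption. *Statistical Science* 29.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

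Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
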